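\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\VVF}{\textsc{RectLossyVVFCompression}}
\newcommand{\TIC}{\textsc{TernaryImgCover}}
\newcommand{\BSC}{\textsc{BoundedSetCover}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Ex}{\mathbb{E}}
\title{Compression of Voxelized Vector Field Data by Boxes is\\ NP-Hard to Approximate Within Any Constant,\\ Already in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
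A voxelized vector field stores a vector of length $D$ at each point of a $k$-dimensional grid. The $(k,D)$-\VVF{} problem compresses it by covering the whole grid with boxes, on each of which an energy function is constant up to an error bound. Zhang (2025) showed that this problem is APX-Hard for $k,D\ge2$.

We show that for all fixed $k\ge2$ and $D\ge1$ it is NP-Hard to approximate within \emph{any} constant factor. Unless NP has quasi-polynomial time algorithms, it cannot be approximated within $c\log\log\log n$ on $n$ voxels, for a constant $c>0$. Both results hold for a fixed error bound and a fixed energy function with three values. In contrast, the number of boxes can be minimized exactly when $k=1$, and within a factor $8$ when $k=2$ and the energy has two values.

The difficulty is that a reduction must pay for covering the background of its own gadgets. We give a recursive planar construction whose background is arbitrarily cheaper than its gadgets.
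\end{abstract}

\section{Introduction}
Rate-distortion theory, which goes back to Shannon~\cite{shannon}, asks how few bits describe a source up to a given distortion. For data on a grid, a simple code lists a collection of boxes together with one summary value for each box. Zhang~\cite{zhang} formalized the search for the shortest such code. He showed that decompression takes polynomial time, while compression is NP-Hard and APX-Hard. This leaves open whether the best compression ratio can be approached within some constant factor. We show that in two or more dimensions it cannot, unless $P=NP$.

\subsection{Voxelized Vector Field Data}
We use the model of~\cite{zhang}. A \textbf{$(k,D)$-dimensional voxelized vector field} $X$ assigns distinct vectors $X_i\in\mathbb{Q}^D$ to the $n$ voxels of a grid $[n_1]\times\cdots\times[n_k]$. The voxels are also numbered by $i\in[n]$. The \textbf{energy} is a piecewise polynomial $f:\mathbb{R}^D\to\mathbb{R}$, and the \textbf{error bound} is a rational $\varepsilon\in(0,1)$. A \textbf{box} is a product of $k$ integer intervals.

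\subsection{Preliminaries}
\textbf{Notation: } We write $[n]=\{1,\dots,n\}$, and logarithms have base $2$. For a tuple $a$, the symbols $a_{\le j}$, $a_{>j}$ and so on denote the indicated subtuples, and $a_{-j}$ omits entry $j$. A \textbf{rectangle} $R\subseteq\mathbb{R}^2$ is closed and axis-parallel, with projections $(R)_1$ and $(R)_2$.

\begin{definition}
Two rectangles \textbf{cross} if they can be named $R,R'$ so that $(R')_1$ lies in the interior of $(R)_1$ and $(R)_2$ lies in the interior of $(R')_2$.
\end{definition}

Crossing and disjointness both survive small perturbations. Neither of two crossing rectangles contains a corner of the other.

\begin{lemma}\label{lem:one}
Suppose that any two members of a finite family of rectangles are disjoint or cross. Then every rectangle $Q$ in their union, possibly degenerate, lies in a single member.
\end{lemma}
\begin{proof}
The members that meet a given axis-parallel line cut out closed intervals on it, and these are nested or disjoint. By connectedness, every horizontal cross-section of $Q$ lies in one member. So $Q$ is covered by the members $R$ with $(R)_1\supseteq(Q)_1$. Now apply the same argument to these members and one vertical cross-section of $Q$.
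\end{proof}

\subsection{Compression as a Box Covering Problem}
A \textbf{codeword} for $(X,f,\varepsilon)$ consists of a collection $\mathcal S$ of boxes covering the grid, a summary $\hat f_R$ for each $R\in\mathcal S$, and a header $(\varepsilon^*,\varepsilon,f)$. It must satisfy $|f(X_i)-\hat f_R|\le\varepsilon^*<\varepsilon$ for all $i\in R\in\mathcal S$. Boxes may overlap. With mid-range summaries, a box can be used exactly when the energy varies on it by less than $2\varepsilon$. By~\cite[Proposition 1]{zhang}, the codeword has size
\begin{equation}\label{eq:size}
|\mathcal S|\cdot w+h,
\end{equation}
where the cost $w=\Omega(\log n)$ of a box depends only on the instance, and $h$ is the size of the header.

\begin{tcolorbox}
\begin{problem} $(k,D)$-\VVF{} \cite{zhang}

\textbf{Input: } A triple $(X,f,\varepsilon)$.

\textbf{Output: } A codeword of largest compression ratio, that is, of smallest size.
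\end{problem}
\end{tcolorbox}

A \textbf{$\rho$-approximation} is a polynomial time algorithm whose compression ratio is at least $1/\rho$ times the optimum. Equivalently, its codeword has at most $\rho$ times the smallest size. Our hard instances come from the following special case.

\begin{tcolorbox}
\begin{problem} \TIC{}

\textbf{Input: } An image $A:[n_1]\times[n_2]\to\{0,1,2\}$ with $n=n_1n_2$ pixels. A box is \textbf{admissible} unless it contains both a $0$ and a $2$.

\textbf{Output: } A cover of all pixels by the least number $\tau(A)$ of admissible boxes.
\end{problem}
\end{tcolorbox}

Let $f_0(x)$ equal $0$, $1$ or $2$ according as $x_1<1$, $1\le x_1<2$ or $x_1\ge2$.

\begin{lemma}\label{lem:image}
Fix $k\ge2$, $D\ge1$ and $\varepsilon\in(1/2,1)$. A $\rho(n)$-approximation for $(k,D)$-\VVF{} with energy $f_0$ and error bound $\varepsilon$ yields a $2\rho(n)$-approximation for \TIC{}.
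\end{lemma}
\begin{proof}
On the grid $[n_1]\times[n_2]\times[1]^{k-2}$ put $X_i=(A(i)+\frac{i}{n+1},0,\dots,0)$. These vectors are distinct, and $f_0(X_i)=A(i)$. Since $1<2\varepsilon<2$, the usable boxes are the admissible ones. An optimal cover can be encoded with $\varepsilon^*=1/2$, so its header has constant size, which is at most $w$ for large $n$. By~\eqref{eq:size}, the returned cover satisfies $|\mathcal S|w\le\rho(\tau(A)w+w)\le2\rho\,\tau(A)w$. Small instances are solved exactly.
\end{proof}

\textbf{What is Known? }
Covering an orthogonal polygon by rectangles has no PTAS unless $P=NP$, by Berman and DasGupta~\cite{bd}. Chan and Grant~\cite{cg} proved APX-Hardness for covering given points by given rectangles, and Zhang reduces from their instances. The closest other result is that of Cardinal, Dallant and Iacono~\cite[Section 4]{cdi}. They exclude a PTAS for covering a polygon and its complement together, which is the case of two energy values. Set systems with bounded set size and frequency can be represented by boxes if the dimension grows with these bounds~\cite[Section 6.2.2]{bcm}. We know of no earlier superconstant lower bound for covering a whole grid of fixed dimension. The greedy set cover algorithm gives a factor $O(\log n)$ for the number of boxes.

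\textbf{Why is the Whole Grid Difficult? }
A reduction marks some pixels as constraints, but a solution must cover all the other pixels too. The reductions of~\cite{zhang,cdi} cover this complement with a constant times the optimal number of boxes. That is enough to keep some gap above $1$. To keep an arbitrarily large gap, the complement must cost only a small fraction of a box for each rectangle of the gadget. Most of our work goes into achieving this in the plane.

\section{Outline of Main Results}
Our main result strengthens the APX-Hardness theorem of~\cite{zhang} and extends it to $D=1$.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $D\ge1$. The following hold for $(k,D)$-\VVF{}, even with energy $f_0$ and any fixed error bound $\varepsilon\in(1/2,1)$.
\begin{enumerate}
\item For every constant $\rho\ge1$, approximation within $\rho$ is NP-Hard.
\item There is a constant $c>0$ such that no $(c\log\log\log n)$-approximation exists unless $NP\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}(n)})$.
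\end{enumerate}
The same two statements hold for \TIC{}.
\end{theorem}

Zhang also showed APX-Hardness for $2$-\textsc{DimIntVGridBoxCover}, which asks for the fewest members of a given family of boxes that cover a full square grid.

\begin{corollary}\label{cor:grid}
$2$-\textsc{DimIntVGridBoxCover} is NP-Hard to approximate within any constant.
\end{corollary}

Section~\ref{sec:easy} shows that two dimensions are needed for such hardness, and that three values are needed in the plane. Section~\ref{sec:scaffold} builds the gadget, which we call a scaffold. Section~\ref{sec:hard} uses it for the middle step of the following chain:
\[
\textsc{3SAT}\xrightarrow{\text{Lemma \ref{lem:sc}}}\BSC\xrightarrow{\text{Theorem \ref{thm:red}}}\TIC\xrightarrow{\text{Lemma \ref{lem:image}}}\text{compression}.
\]
Two standard lemmas are proved in the Appendix. We do not close the gap between Theorem~\ref{thm:main} and the greedy bound.

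\section{Two Easy Cases}\label{sec:easy}
The second part of the next proposition is the familiar count of convex corners; compare~\cite{cdi}.

\begin{proposition}
If $k=1$, the number of boxes can be minimized in polynomial time. If $k=2$ and the energies $f(X_i)$ take at most two values, it can be approximated within a factor $8$.
\end{proposition}
\begin{proof}
For $k=1$, repeatedly take the longest usable interval that starts at the first uncovered voxel. Subintervals of usable intervals are usable, so by induction no $j$ usable intervals cover a longer prefix than the first $j$ chosen ones.

For $k=2$, either one box suffices or every usable box has constant energy. Assume the latter, and view pixels as unit squares. Call a pixel together with one of its vertices a \emph{corner} if both of its side neighbors at that vertex are absent or have the other value. A box covering this pixel has its own corner there. So there are at most four corners for each box of an optimal cover.

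Split each row into maximal constant runs. Merge runs in consecutive rows that have the same extent and value. Consider the lowest run of a resulting box. If it lies in the bottom row, or on top of a run of the same extent, its lower left vertex belongs to a corner. Otherwise its bottom edge has a vertex at which exactly one of the two rows changes value. Three of the four pixels there agree, and the fourth gives a corner. A vertex lies on the bottom edge of at most two runs, so we use at most two boxes per corner.
\end{proof}

\section{The Complement can be Covered Cheaply}\label{sec:scaffold}
The gadget has two kinds of rectangles. Masks will cover the background. Plates will represent sets, and colors will distinguish the elements of a set.

\begin{definition}
A \textbf{scaffold} consists of finitely many vertical and horizontal \textbf{lines} through the interior of the unit square, each with a color in $\mathbb N$, and two finite families of rectangles in that square, the \textbf{masks} and the \textbf{plates}. Its \textbf{size} is the total number of these objects.

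A \textbf{node} is the intersection of a vertical and a horizontal line. A \textbf{hole} is a node that lies in no mask. A hole \textbf{has color} $c$ if both its lines have color $c$. It is \textbf{private} to a plate if it lies in that plate and in no other.
\end{definition}

Only the order of the coordinates matters, so we rescale freely and store coordinates by rank.

\begin{theorem}\label{thm:scaffold}
Let $\Delta\ge3$ and $m\ge1$ be integers and let $0<\gamma\le1$. There is a scaffold with colors in $[\Delta]$, with $M\ge1$ plates, and with $\ell$ lines in each direction, such that:
\begin{enumerate}[label=(S\arabic*)]
\item Every hole has a color and lies in a plate. No side of a mask or plate lies along a line.
\item Any two plates are disjoint or cross.
\item Each plate $d$ has a \textbf{marked} private hole $z(d,c)$ of each color $c\in[\Delta]$. All lines carry the same number of marked holes.
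\item There are at most $\gamma M$ masks, and $m\ell\le\gamma M$.
\end{enumerate}
It can be constructed in time $m^{O(1)}\exp((\Delta/\gamma)^{O(\Delta)})$.
\end{theorem}

\textbf{Proof Outline: }
The plates receive their private holes one color at a time. To add a color, we bring the corners of $2t$ plates to one point, for a large $t$, and spread them into two interlocking staircases. This gives each of these plates a new private hole and costs only five masks. Corners are brought together by laying many flattened copies of the scaffold across many narrowed copies.

\subsection{Growing Scaffolds and Staircases}
During the construction each plate has a \textbf{sign} and a \textbf{tip}. The tip is the upper left corner for sign $+$ and the lower right corner for sign $-$. Several plates may share a tip.

\begin{definition}
A scaffold with signed plates is \textbf{growing} if:
\begin{enumerate}[label=(G\arabic*)]
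\item Every hole has a color and lies in a plate.
\item Every tip is a hole, and no line carries tips of both signs. The only sides of masks or plates that lie along lines are the two sides of each plate that meet at its tip.
\item Plates with different tips are disjoint or cross. Of two plates with the same tip, one is strictly wider and strictly shorter than the other.
\item A plate whose tip has color $c$ has one marked private hole of each color $1,\dots,c$. No line carries both a marked hole and a tip.
\end{enumerate}
\end{definition}

In a growing scaffold all tips on a line have the same sign and color. By (G3),
\begin{equation}\label{eq:own}
\text{a plate contains no tip other than its own.}
\end{equation}

A \textbf{staircase of order $t$} lives in a square with local coordinates $[0,2t+1]^2$. It has plates numbered $1,\dots,2t$. Plate $i$ has tip $(i,i)$, with sign $+$ for odd $i$ and $-$ for even $i$. Its two sides away from the tip lie on or beyond the boundary of the square. Put $u_i=(i+\frac13,i-\frac13)$ for odd $i$ and $u_i=(i-\frac13,i+\frac13)$ for even $i$. The lines of \emph{index} $i$ are the four axis-parallel lines through $(i,i)$ or $u_i$. See Figure~\ref{fig:stair}.

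\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.55]
\filldraw[draw=blue,fill=blue,fill opacity=0.12] (1,1) rectangle (8,-1);
\filldraw[draw=blue,fill=blue,fill opacity=0.12] (3,3) rectangle (6.3,-2);
\filldraw[draw=red,fill=red,fill opacity=0.12] (2,2) rectangle (-1.3,7);
\filldraw[draw=red,fill=red,fill opacity=0.12] (4,4) rectangle (-3,6);
\draw[dashed] (0,0) rectangle (5,5);
\foreach \i in {1,2,3,4} \filldraw[fill=white] (\i,\i) circle (3pt);
\fill (1.33,0.67) circle (3pt);
\fill (3.33,2.67) circle (3pt);
\fill (1.67,2.33) circle (3pt);
\fill (3.67,4.33) circle (3pt);
\node at (7.2,0) {$+$};
\node at (5.65,2) {$+$};
\node at (-0.65,3) {$-$};
\node at (-2.2,5) {$-$};
\end{tikzpicture}
\caption{A staircase of order $2$. Open dots are tips, and filled dots are the points $u_i$.}\label{fig:stair}
\end{figure}

\begin{lemma}\label{lem:stair}
In a staircase, every node lies in a plate, $u_i$ lies only in plate $i$, and plates of opposite signs are disjoint.
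\end{lemma}
\begin{proof}
Within the square, plate $l$ is given by $y\le l\le x$ for odd $l$ and by $x\le l\le y$ for even $l$. These inequalities hold on the whole plate, which gives the last two claims. Consider a node whose vertical line has index $i$ and whose horizontal line has index $j$. It lies in plate $l$ if $l$ is odd and $j\le l\le i$, or if $l$ is even and $i\le l\le j$. Such an $l$ always exists.
\end{proof}

\subsection{An Overlay Algorithm to Bring Tips Together}

\begin{tcolorbox}[enhanced,breakable,colback=white,colbacktitle=white,coltitle=black,fonttitle=\bfseries,title={Algorithm 1: Overlay}]
\textbf{Input: } A growing scaffold $\Gamma$, a color $c$, an integer $K\ge1$, and signs $(\alpha,\beta)\in\{(+,+),(-,-),(+,-)\}$. There must be tips of color $c$ of both signs. In the \emph{mixed} case $(+,-)$, each tip of color $c$ must belong to exactly $t$ plates.

\textbf{Output: } A growing scaffold.
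\begin{enumerate}
\item \textbf{(Strips)} Let $V$ be the set of vertical lines carrying tips of color $c$ and sign $\alpha$. Let $H$ be the set of horizontal lines carrying tips of color $c$ and sign $\beta$. Write $\mu_v$ and $\mu_h$ for the numbers of tips on these lines. Choose disjoint thin vertical strips $I_v$ around the lines $v\in V$, so that the abscissa of $v$ is the only abscissa of a vertical line or side in $I_v$. Choose horizontal strips $J_h$ for $h\in H$ in the same way.

\item \textbf{(Copies)} Replace $\Gamma$ by the following copies. In each $I_v$ put $K\mu_v$ disjoint \emph{tall copies} side by side. They are squeezed horizontally and keep their ordinates. In each $J_h$ stack $K\mu_h$ disjoint \emph{wide copies}, which are squeezed vertically and keep their abscissas.

The \emph{active} tips are those of wide copies on $V$ and those of tall copies on $H$. Delete the lines $V$ from the wide copies and the lines $H$ from the tall copies. The other vertical lines of the wide copies are common to all of them, as are the other horizontal lines of the tall copies. Call these lines \emph{outer} and all others \emph{inner}.

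\item \textbf{(Matching)} The \emph{block} $I_v\cap J_h$ contains $K\mu_v\mu_h$ active tall tips and equally many active wide tips. Let the former have abscissas $x_1<x_2<\cdots$. Let the latter have ordinates $y_1>y_2>\cdots$ if $\alpha=\beta$, and $y_1<y_2<\cdots$ in the mixed case. Move the $i$-th wide tip horizontally and the $i$-th tall tip vertically to $z_i=(x_i,y_i)$. Each plate of these tips has one side moved along with its tip.

\item \textbf{(Outer Nodes)} Cover each node of two outer lines by a tiny mask centered at it.

\item \textbf{(Staircases)} In the mixed case only, do the following in order.
\begin{enumerate}[(a)]
\item For each $z_i$, add a mask that lies in the open rectangle $(x_{i-1},x_i)\times(y_{i-1},y_i)$ and has all nodes of that rectangle in its interior. Here $(x_0,y_0)$ is the lower left corner of the block.
\item Delete the lines through the points $z_i$.
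\item Very close to each $z_i$, choose a tiny square. On each axis, the projections of the squares from all blocks must be pairwise disjoint and avoid the coordinates of all existing lines and sides. Move the tips of the $2t$ plates at $z_i$ to form a staircase in this square. The $+$ plates get the numbers $1,3,\dots$ from widest to narrowest. The $-$ plates get $2,4,\dots$ from narrowest to widest. Add the lines of the staircase with color $c+1$, and mark its points $u_1,\dots,u_{2t}$.
\item Add four masks for each square. Each is the band from one side of the square straight out to the boundary of the unit square.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:overlay}
The output of Algorithm 1 is a growing scaffold. If $\Gamma$ has size $\sigma$, the output is made from at least $K$ and at most $2K\sigma$ copies. Besides their masks, it has at most $\sigma^2$ new masks from Step 4 and five for each new staircase.
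\end{lemma}
\begin{proof}
The counts are immediate. We first study the configuration after Step 4, or after Step 5(a) in the mixed case.

\textbf{Nodes Outside the Blocks: }
A node of two outer lines is masked. A node of one outer and one inner line belongs to one copy and lies outside all other copies. Tips move only within the strips, which contain no outer line parallel to them. So this node lies in the same masks and plates as its original in $\Gamma$. All marked holes and all inactive tips are nodes of this kind. Hence they remain holes, and marked holes remain private.

\textbf{Nodes Inside a Block: }
Let $z=(x,y)$ be a node in $I_v\cap J_h$. Its horizontal line belongs to a wide copy, in which it met $v$ at a node $z'$. Its vertical line belongs to a tall copy, in which it met $h$ at a node $z''$. No mask has a side along $v$ or $h$. Thus $z$ avoids the masks of all copies exactly when $z'$ and $z''$ were holes of their copies. In particular each $z_i$ is a hole, since it also avoids the new masks.

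Suppose that $z$ is a hole. Both its lines have color $c$, because $v$ and $h$ do. By (G1), before the move there were plates $R'\ni z'$ and $R''\ni z''$ in the two copies. If $R'$ had no side along $v$, it spans the width of $I_v$ and contains $z$. The same applies to $R''$ and $h$. Otherwise, by (G2), $R'$ now has tip $z_i$ and $R''$ has tip $z_j$ for some $i,j$.
\begin{itemize}
\item For signs $(+,+)$ we have $y\le y_i$ and $x\ge x_j$. If $i\le j$, then $x\ge x_i$, so $z\in R'$. If $i>j$, then $y<y_j$, so $z\in R''$. The case $(-,-)$ follows by a half turn.
\item In the mixed case we have $y_{i-1}<y\le y_i$ and $x_{j-1}<x\le x_j$. The strict inequalities hold because, by~\eqref{eq:own}, neither plate reached the preceding tip on $v$ or $h$. If $i<j$, then $x>x_i$, so $z\in R'$. If $j<i$, then $y>y_j$, so $z\in R''$. If $i=j$, the mask of Step 5(a) forces $x=x_i$ or $y=y_i$. Then $z\in R'$ or $z\in R''$, respectively.
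\end{itemize}
This proves (G1).

\textbf{Pairs of Plates: }
Within a copy, the moves preserve every strict inequality between coordinates of sides, so they preserve (G3). Different wide copies are disjoint, and so are different tall copies.

Let a wide plate $R'$ and a tall plate $R''$ meet in $I_v\cap J_h$ without crossing. By symmetry, assume that $(R'')_1$ is not in the interior of $(R')_1$. Then $(R'')_1$ contains an endpoint of $(R')_1$. This endpoint lies in the strip, so it equals $x_i$, where $z_i$ is the tip of $R'$. Hence $R''$ belongs to the same copy as the $i$-th tall tip. It meets $J_h$, so before the move it met $h$ and contained that tip. By~\eqref{eq:own}, its own tip is now $z_i$. If $\alpha=\beta$, then $R'$ is wider and shorter than $R''$, because $R'$ leaves $I_v$ and $R''$ leaves $J_h$.

Each inner line carries tips exactly when it did in its copy, and the same holds for outer lines. If $\alpha=\beta$, their signs are unchanged. Also, the only sides that have come to lie along lines are the moved ones. This proves (G2)--(G4) when $\alpha=\beta$.

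\textbf{The Staircases: }
In the mixed case, each $z_i$ is the tip of $t$ wide plates of sign $+$ and $t$ tall plates of sign $-$. By the above, it lies in no mask and no other plate. So a sufficiently close square avoids them too. The lines deleted in Step 5(b) carry no marked hole and no inactive tip.

The moves of Step 5(c) are small. They change no incidence with a surviving old node, and they preserve disjointness and crossing. The numbering makes any two plates of equal sign in a staircase cross. For example, the wider of two $+$ plates ends further right and has the higher bottom side, and its new tip is further left and lower. Plates of opposite signs are disjoint by Lemma~\ref{lem:stair}.

The masks of Step 5(d) cover exactly those nodes that lie on a new line and outside its square. The nodes inside the squares are holes of color $c+1$. By Lemma~\ref{lem:stair} they lie in plates, and the marked ones are private. Each new line carries either one tip or one marked hole. Thus (G1)--(G4) hold.
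\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaffold}}
\begin{proof}
Let $t=2^s$ be the least power of two with $t\ge7\Delta/\gamma$. The \emph{ratio} of a scaffold is its number of masks divided by its number of plates. For $c=1,\dots,\Delta$ we construct a growing scaffold $\Gamma_c$ of ratio at most $7(c-1)/t$. Its tips all have color $c$, no tip is shared, and half of the plates have each sign.

\textbf{Base Case: }
Let $\Gamma_1$ be a staircase of order $1$ with lines of color $1$, marked holes $u_1,u_2$, and no masks.

\textbf{Induction Step: }
Apply $3s$ overlays with color $c$ to $\Gamma_c$. In each one take $K=3st\sigma^2$, where $\sigma$ is the current size.

The first $s$ overlays use $(+,+)$. Each doubles the number of plates at every $+$ tip and leaves that number unchanged at $-$ tips. The next $s$ use $(-,-)$. Every tip now belongs to $t$ plates, and the signs are still balanced.

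The last $s$ overlays are mixed. Suppose that the tips of color $c$ are balanced between the signs before such an overlay. Then it uses equally many wide and tall copies. The tips of color $c$ that survive are the $-$ tips of wide copies and the $+$ tips of tall copies. So they are again balanced, and the fraction of plates with a tip of color $c$ is halved. After $s$ mixed overlays this fraction is $1/t$.

Turn these leftover plates into masks and delete the lines through their tips. By~\eqref{eq:own} and (G4), this removes no tip or marked hole of a remaining plate. Each remaining hole lies in a remaining plate. The result $\Gamma_{c+1}$ is therefore growing. Its tips come from staircases, so they have color $c+1$, are unshared, and are balanced.

Let $\theta\le1$ be the ratio of $\Gamma_c$. Copying preserves the ratio. Step 4 adds at most $\sigma^2/K$ each time, hence at most $1/t$ in total. A plate enters at most one staircase in this round, so Step 5 adds at most $5/(2t)$ in total. The ratio of $\Gamma_{c+1}$ is thus at most
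\[
\frac{\theta+\frac1t+\frac5{2t}+\frac1t}{1-\frac1t}\le\theta+\frac{11/2}{t-1}\le\theta+\frac7t .
\]

\textbf{Balancing the Lines: }
Let $\Gamma_\Delta$ have $M_0$ plates. Its ratio is at most $\gamma$. Delete every line that carries no marked hole. By (G2) and (G4), no side now lies along a line. Replace each remaining line by very close parallel lines of the same color, one for each marked hole on it. Move each marked hole to the intersection of its own two lines. Every new node lies in the same masks and plates as the node it came from. There are now $\Delta M_0$ lines in each direction, each with one marked hole.

Finally, arrange disjoint translates in an aligned $T\times T$ array, where $T=\lceil m\Delta/\gamma\rceil$, and rescale. Every node lies in one translate, and every line carries $T$ marked holes. We have $M=T^2M_0$ and $\ell=T\Delta M_0$. This gives (S1)--(S4).

\textbf{Complexity: }
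An overlay takes size $\sigma$ to size $(t\sigma)^{O(1)}$. There are fewer than $3s\Delta$ overlays, so $\Gamma_\Delta$ has size at most $\exp(t^{O(\Delta)})$. Each step takes time polynomial in the number of objects it handles.
\end{proof}

\section{Compression is NP-Hard to Approximate Within Any Constant for $k\ge2$}\label{sec:hard}
We reduce from the following problem.

\begin{tcolorbox}
\begin{problem} \BSC{}

\textbf{Input: } An integer $\Delta\ge3$ and a family of sets with union $E\ne\emptyset$. Each set has between $1$ and $\Delta$ elements, and each element lies in at most $\Delta$ sets.

\textbf{Output: } A cover of $E$ by the least number $\opt$ of these sets.
\end{problem}
\end{tcolorbox}

Its hardness follows from the reduction of Lund and Yannakakis~\cite{ly}; see also Trevisan~\cite{trevisan}. Appendix~\ref{app:sc} checks the parameters that we need.

\begin{lemma}\label{lem:sc}
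Given a 3SAT formula of size $\nu$ and an integer $g\ge2$, one can compute in time $\nu^{O(\log g)}2^{g^{O(1)}}$ a number $N$ and an instance of \BSC{} with $\Delta=2^{O(g)}$. If the formula is satisfiable, then $\opt\le N$. Otherwise $\opt>gN$.
\end{lemma}

The rest of the reduction loses only an absolute constant.

\begin{theorem}\label{thm:red}
Given an instance of \BSC{}, one can compute in time $|E|^{O(\Delta^2)}\exp(\Delta^{O(\Delta)})$ a ternary image $A$ and a number $\Lambda>0$ such that
\[
\tfrac14\Lambda\cdot\opt\ \le\ \tau(A)\ \le\ 3\Lambda\cdot\opt .
\]
\end{theorem}

\textbf{Proof Outline: }
We superimpose copies of the scaffold at $r$ different aspect ratios and label each copy by a set. A pixel gets value $2$ when it is a hole at all $r$ levels and all levels point to the same element. The nested layout is the one that turns butterfly graphs into rectangles in P\u{a}tra\c{s}cu's work~\cite{patrascu}; see also Pach and Tardos~\cite{pt}. The label of a copy is an inner product of two vectors, and each other level depends on only one of them. The following form of Lindsey's lemma (see~\cite{chor} and Appendix~\ref{app:mix}) then lets us recover a set cover from any box cover.

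\begin{lemma}\label{lem:mix}
Let $p$ be prime, let $\Omega=\mathbb F_p^6$, and let $U\subseteq\Omega\times\Omega$ be a union of $b\ge1$ product sets. For uniform $(x,y)\in\Omega\times\Omega$ and every $\lambda\in\mathbb F_p$,
\[
\Bigl|\Pr[(x,y)\in U,\ \langle x,y\rangle=\lambda]-\tfrac1p\Pr[(x,y)\in U]\Bigr|\le 2^{b}p^{-3}.
\]
\end{lemma}

\subsection{Constructing the Image}
\textbf{1. Levels and Labels: }
Each set meets fewer than $r=\Delta^2$ others. So we can greedily split the family into $r$ classes of pairwise disjoint sets. Add singletons to make each class a partition $\mathcal P_j$ of $E$. This does not change $\opt$. List the elements of each $S\in\mathcal P_j$ as $S(1),\dots,S(\Delta)$, with repetitions if needed.

An \emph{item} of level $j$ is a pair $(S,\kappa)$ with $S\in\mathcal P_j$ and $\kappa:[\Delta]\to[\Delta]$. Put $q=\Delta^\Delta$ and choose a prime $p$ with $q|E|\le p\le2q|E|$. Give the items of each level distinct codes in $\mathbb F_p$. Let $\Omega=\mathbb F_p^6$ and $m=p^6$. Given $a_j,b_j\in\Omega$, we say that level $j$ \textbf{shows $e$ in color $c$} if $\langle a_j,b_j\rangle$ is the code of a level $j$ item $(S,\kappa)$ with $S(\kappa(c))=e$. If the inner product is not a code, the level shows nothing.

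\textbf{2. Nested Copies of the Scaffold: }
Take the scaffold of Theorem~\ref{thm:scaffold} with $\gamma=1/(4r\Delta)$. Identify each line with its coordinate. Surround these coordinates on each axis by disjoint small \emph{windows} in $[0,1]$ that contain no coordinate of a side. A \emph{column word} and a \emph{row word} have the forms
\[
(a_1,x_1,a_2,x_2,\dots,a_r,x_r)\qquad\text{and}\qquad(b_r,y_r,b_{r-1},y_{r-1},\dots,b_1,y_1).
\]
Here $a_j,b_j\in\Omega$, each $x_j$ is a vertical line, and each $y_j$ is a horizontal line. Note the opposite orders.

Choose $m$ disjoint closed intervals $I(a_1)$. Once $I(a_1,x_1,\dots,a_j)$ is chosen, identify it with $[0,1]$ by an increasing affine map. If $j<r$, choose $m$ disjoint closed intervals $I(a_1,x_1,\dots,a_j,x_j,a_{j+1})$ inside the window of each $x_j$. If $j=r$, the image of $x_r$ is the abscissa of the column word. Define intervals $J(b_r,y_r,\dots,b_j)$ and ordinates of row words in the same way. A column word and a row word together determine a \emph{word point}.

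A \emph{frame of level $j$} is a rectangle
\[
I(a_1,x_1,\dots,a_j)\times J(b_r,y_r,\dots,b_j).
\]
Its label is $\langle a_j,b_j\rangle$. Each level has $F=m^{r+1}\ell^{r-1}$ pairwise disjoint frames. Put an affine copy of all masks and plates into every frame. By the choice of windows, a word point lies in exactly one frame of level $j$, and there it lies in the copies of exactly those masks and plates that contain the node $(x_j,y_j)$.

\textbf{3. Pixel Values: }
A word point is a \textbf{target} if:
\begin{enumerate}[label=(T\arabic*)]
\item each node $(x_j,y_j)$ is a hole, say of color $\chi_j$; and
\item there is an $e\in E$ such that every level $j$ shows $e$ in color $\chi_j$.
\end{enumerate}
Take the abscissas of all column words and of all vertical sides of plate copies, and insert one more between each two consecutive ones. These are the columns of the image. Define the rows in the same way. Let $A$ equal $2$ on targets, $1$ on the other pixels that lie in a plate copy, and $0$ elsewhere. Finally, put
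\[
\Lambda=FMq/p .
\]

\textbf{Complexity: }
If the scaffold has size $\sigma$, the construction takes time $(m\sigma)^{O(r)}$. By Theorem~\ref{thm:scaffold}, this is within the bound of Theorem~\ref{thm:red}. The next two lemmas complete the proof of that theorem.

\subsection{A Set Cover Gives a Box Cover}
\begin{lemma}
$\tau(A)\le3\Lambda\cdot\opt$.
\end{lemma}
\begin{proof}
\textbf{Covering the Targets: }
Fix an optimal set cover. For each of its sets $S\in\mathcal P_j$, take all plate copies in the level $j$ frames labeled by an item $(S,\kappa)$. They contain no $0$, so they are admissible. By Lemma~\ref{lem:mix}, a given label occurs on at most a $2/p$ fraction of the frames of a level. We therefore take at most $2\Lambda$ boxes per set.

Consider a target with element $e$, and a chosen set $S\in\mathcal P_j$ containing $e$. Since $\mathcal P_j$ is a partition, the level $j$ frame of the target is labeled by an item with set $S$. By (S1), one of its plate copies contains the target.

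\textbf{Covering the Complement: }
A box without targets is admissible. We use three families of such boxes.
\begin{enumerate}
\item The pixels that are not word points are covered by at most $2((m\ell)^r+1)\le Fm\ell$ strips. These are the maximal runs of columns, and of rows, that belong to no word.
\item The word points that violate (T1) are covered by the mask copies. There are at most $rF\gamma M$ of these.
\item Suppose that a word point satisfies (T1) and violates (T2). Then for some $j<r$, level $j$ in the color of $x_j$ and level $j+1$ in the color of $y_{j+1}$ do not show a common element. The same failure occurs at every word point of
\[
I(a_1,x_1,\dots,a_j,x_j,a_{j+1})\times J(b_r,y_r,\dots,b_{j+1},y_{j+1},b_j).
\]
So this rectangle has no target. For each $j$ there are at most $m^{r+2}\ell^r=Fm\ell$ such rectangles.
\end{enumerate}
By (S4), the three families have at most $2r\gamma FM=FM/(2\Delta)$ boxes. This is at most $\Lambda\cdot\opt$, because $\opt\ge|E|/\Delta$ and $p\le2q|E|$.
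\end{proof}

\subsection{A Box Cover Gives a Set Cover}
\begin{lemma}
$\tau(A)\ge\frac14\Lambda\cdot\opt$.
\end{lemma}
\begin{proof}
\textbf{Passing to Plates: }
Any two plate copies are disjoint or cross. Within a level this follows from (S2). Suppose that copies $R$ and $R'$ of levels $j<j'$ meet. Then $(R')_1$ lies in a window of the frame of $R$, and hence in the interior of $(R)_1$. In the same way, $(R)_2$ lies in the interior of $(R')_2$.

An admissible box that contains a target has no $0$, so all its pixels lie in plate copies. By the choice of rows and columns, the whole rectangle spanned by these pixels lies in the union of the plate copies. By Lemma~\ref{lem:one} it lies in one of them. So some family $\mathcal A$ of at most $\tau(A)$ plate copies covers all targets.

\textbf{Passing to Marked Holes: }
For each $j$, choose $a_j,b_j\in\Omega$, a plate $d_j$ and a color $\chi_j\in[\Delta]$, all uniformly and independently. Set $(x_j,y_j)=z(d_j,\chi_j)$. The resulting word point lies in exactly one plate copy of level $j$, namely the copy of $d_j$ in its level $j$ frame. Let $g_j\in\{0,1\}$ indicate whether this copy belongs to $\mathcal A$.

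By (S3), each $x_i$ and each $y_i$ is uniform. The level $j$ frame involves only $x_i$ for $i<j$ and only $y_i$ for $i>j$. Hence our plate copy is uniform among the $FM$ copies of its level. We can therefore fix $d_1,\dots,d_r$ so that, over the remaining choice of $(a,b,\chi)$,
\begin{equation}\label{eq:budget}
\sum_{j=1}^r\Ex[g_j]\le\frac{\tau(A)}{FM}.
\end{equation}
Now $g_j$ is a function of $(a_{\le j},b_{\ge j},\chi_{-j})$. In particular it does not depend on $\chi_j$.

Say that level $j$ \emph{blocks} $e$ at $(a,b,\chi)$ if $g_j=1$ or level $j$ does not show $e$ in color $\chi_j$. Since $\mathcal A$ covers the targets, two properties hold:
\begin{enumerate}[label=(B\arabic*)]
\item For every $e$ and every $(a,b,\chi)$, some level blocks $e$.
\item Whether level $j$ blocks $e$ depends only on $(a_{\le j},b_{\ge j},\chi)$.
\end{enumerate}

\textbf{Replacing the Levels One at a Time: }
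For $j=1,\dots,r$ in turn, we redefine blocking at level $j$. Call $e$ \emph{exposed} at $(a_{\le j},b_{\ge j},\chi)$ if, for some $a_{>j}$ and $b_{<j}$, no level other than $j$ currently blocks it. Let $\mathcal C_j(a_{\le j},b_{\ge j},\chi)$ consist of the sets of $\mathcal P_j$ that contain an exposed element. From now on, level $j$ blocks exactly the elements of these sets. This preserves (B1) and (B2). We claim that
\begin{equation}\label{eq:level}
\Ex[g_j]\ \ge\ \frac{q}{2p}\,\Ex|\mathcal C_j|-2^\Delta p^{-2}.
\end{equation}

Condition on $(a_{<j},b_{>j},\chi_{-j})$. Let $Z_{e,c}$ be the set of pairs $(a_j,b_j)$ at which $e$ is exposed when $\chi_j=c$. By (B2), once $c$ is fixed, the levels below $j$ depend only on $b_{\le j}$ and the levels above $j$ depend only on $a_{\ge j}$. Hence $Z_{e,c}$ is a product set. For each item of level $j$ put
\[
U_{S,\kappa}=\bigcup_{c\in[\Delta]}Z_{S(\kappa(c)),\,c}.
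\]
Suppose that $(a_j,b_j)\in U_{S,\kappa}$ and that $\langle a_j,b_j\rangle$ is the code of $(S,\kappa)$. Then for some $\chi_j$, $a_{>j}$ and $b_{<j}$, level $j$ shows an element that no other level blocks. Property (B1), before the redefinition, forces $g_j=1$ there. But $g_j$ does not depend on $\chi_j$, $a_{>j}$ or $b_{<j}$, so $g_j=1$ at this pair $(a_j,b_j)$. There are at most $p$ items, with distinct codes, so Lemma~\ref{lem:mix} gives
\[
\Ex[g_j]\ \ge\ \frac1p\sum_{S,\kappa}\Pr[(a_j,b_j)\in U_{S,\kappa}]-2^\Delta p^{-2}.
\]
Now fix $(a_j,b_j)$ and $S$, and let $\eta\le\Delta$ be the number of values of $\chi_j$ for which $S\in\mathcal C_j$. For each such value $c$, a uniform $\kappa$ makes $S(\kappa(c))$ exposed with probability at least $1/\Delta$. These events are independent. So the number of $\kappa$ with $(a_j,b_j)\in U_{S,\kappa}$ is at least
\[
q\bigl(1-(1-1/\Delta)^{\eta}\bigr)\ \ge\ q\bigl(1-\exp(-\eta/\Delta)\bigr)\ \ge\ \frac q2\cdot\frac\eta\Delta\ =\ \frac q2\,\Pr_{\chi_j}[S\in\mathcal C_j].
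\]
Summing over $S$ and averaging proves~\eqref{eq:level}.

\textbf{The Set Cover: }
After all $r$ replacements, (B1) says that $\mathcal C_1\cup\dots\cup\mathcal C_r$ covers $E$ for every $(a,b,\chi)$. By~\eqref{eq:budget} and~\eqref{eq:level},
\[
\opt\ \le\ \sum_{j=1}^r\Ex|\mathcal C_j|\ \le\ \frac{2\tau(A)}{\Lambda}+\frac{2r2^\Delta}{qp}\ \le\ \frac{2\tau(A)}{\Lambda}+\frac12 .
\]
The last step uses $r=\Delta^2$, $p\ge q=\Delta^\Delta$ and $\Delta\ge3$. Since $\opt\ge1$, the lemma follows.
\end{proof}

\subsection{Composing the Reductions}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sc} and then Theorem~\ref{thm:red}. A satisfiable formula gives $\tau(A)\le3\Lambda N$, and an unsatisfiable one gives $\tau(A)>g\Lambda N/4$. So a $(g/12)$-approximation for \TIC{} decides satisfiability. By Lemma~\ref{lem:image}, so does a $(g/24)$-approximation for $(k,D)$-\VVF{}.

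For constant $g$ the bound $\Delta$ is constant, and the reduction takes deterministic polynomial time. This proves the first statement.

For the second, take $g=\lfloor c_1\log\log\log\nu\rfloor$, with $c_1>0$ so small that $\Delta\le\sqrt{\log\log\nu}$. For large $\nu$ we have $\Delta^{O(\Delta)}\le\log\nu$. The running time and the number $n$ of pixels are then at most $2^{\log^2\nu}$. Hence $\log\log\log n\le1+\log\log\log\nu$, and $c\log\log\log n\le g/24$ for a small constant $c>0$. An approximation with this factor decides 3SAT in time $2^{O(\log^2\nu)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Make the image square by repeating its last row or column. This does not change $\tau(A)$. Then list all of the polynomially many admissible boxes.
\end{proof}

\begin{remark}
In our instances the usable boxes are the same for all $\varepsilon\in(1/2,1)$. Fix any $\lambda\in[1,2)$ and take $\varepsilon$ close to $1/2$. Theorem~\ref{thm:main} then also applies to algorithms that may use error bound $\lambda\varepsilon$ and are compared with the optimum for $\varepsilon$.
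\end{remark}

\appendix
\section{Appendix}
\subsection{Set Cover with Bounded Size and Frequency}\label{app:sc}
We use the following standard consequence of the PCP theorem~\cite{almss} and parallel repetition~\cite{raz}, applied to the regular formulas of Feige~\cite{feige}.

\begin{theorem}[Label Cover]
There is a constant $\delta>0$ with the following property. Given a 3SAT formula of size $\nu$ and an integer $u\ge1$, one can compute in time $\nu^{O(u)}$ a regular bipartite graph of degree $2^{O(u)}$, an alphabet $\Sigma$ of size $2^{O(u)}$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the left label to the right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $2^{-\delta u}$ fraction.
\end{theorem}

The usual graph has left degree $3^u$ and right degree $5^u$. To make it regular, replace each left vertex by $3^u$ copies, each right vertex by $5^u$ copies, and each edge by a complete bipartite graph. Choosing a random copy of each vertex shows that the best fraction of satisfied edges is unchanged.

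\begin{proof}[Proof of Lemma~\ref{lem:sc}]
Take $u=O(\log g)$ with $2^{-\delta u}<1/(8g^2)$, and let $N$ be the number of vertices. Find $Z\subseteq\{0,1\}^\Sigma$ that realizes every pattern on every set of at most $4g$ coordinates. There are at most $(2|\Sigma|+1)^{4g}$ patterns, and some string always realizes a $2^{-4g}$ fraction of the remaining ones. So a greedy search finds such a $Z$ of size $2^{O(g)}$ in time $2^{g^{O(1)}}$.

The elements are the pairs $(e,z)$ of an edge and a string $z\in Z$. A left vertex $v$ and a label $a$ give the set $\{(e,z):v\in e,\ z_{\pi_e(a)}=1\}$. A right vertex $v$ and a label $a$ give $\{(e,z):v\in e,\ z_a=0\}$. Discard empty sets. Every element lies in some set, and all sizes and frequencies are $2^{O(g)}$.

A labeling that satisfies all edges gives a cover by at most $N$ sets. Conversely, a cover by at most $gN$ sets gives each vertex $v$ a list $L_v$ of labels. By regularity and Markov's inequality, at least half of the edges $e=(v,v')$ have $|L_v|+|L_{v'}|\le4g$. For such an edge, $\pi_e(L_v)$ meets $L_{v'}$. Otherwise some $z\in Z$ is $0$ on the former and $1$ on the latter, and $(e,z)$ is uncovered. Random labels from the lists satisfy each such edge with probability at least $1/(4g^2)$. So some labeling satisfies at least a $1/(8g^2)$ fraction of all edges, and the formula is satisfiable.
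\end{proof}

\subsection{Inner Products on Product Sets}\label{app:mix}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Intersections of product sets are product sets. By inclusion-exclusion, it suffices to prove the bound $p^{-3}$ for $U=B\times B'$. With $\omega=\exp(2\pi i/p)$,
\[
\Pr[(x,y)\in U,\ \langle x,y\rangle=\lambda]=\frac1p\sum_{s\in\mathbb F_p}\omega^{-s\lambda}\,\Ex\bigl[1_B(x)1_{B'}(y)\,\omega^{s\langle x,y\rangle}\bigr].
\]
The term $s=0$ contributes $\Pr[(x,y)\in U]/p$. For $s\ne0$, the matrix $(\omega^{s\langle x,y\rangle})_{x,y}$ has orthogonal rows of norm $|\Omega|^{1/2}$. So the expectation has absolute value at most $|\Omega|^{1/2}\sqrt{|B||B'|}/|\Omega|^2\le p^{-3}$.
\end{proof}

\end{document}
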